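\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B^+}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of constraint qualifications in nonconvex-strongly-concave constrained minimax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of finding an $\varepsilon$-KKT point of a nonconvex-strongly-concave constrained minimax problem depends on its constraint qualifications. Let $\sigma$ be the modulus of strong concavity, $\delta_c$ the Mangasarian--Fromovitz margin of the outer constraints, and $\delta_d$ the Slater margin of the coupled inner constraints, with all other constants normalized to one. For $\sigma,\delta_c,\delta_d\le 1/100$ and $\varepsilon$ below a small multiple of $\sigma(\delta_c\delta_d)^{3/2}$, we show that in high dimension every randomized algorithm with bounded queries needs
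\[
\Omega\Big(\frac1{\varepsilon^2}\Big(\frac1{\delta_c\delta_d}+\frac1{\sqrt{\sigma\delta_c\delta_d^3}}\Big)\Big)
\]
first-order queries, even with one constraint of each kind. We also give a deterministic method that, from a feasible start, attains this bound up to an absolute constant. The method needs smoothness and concavity to hold on a unit neighborhood of the primal domain, as they do for the hard instances. Under this condition the exponent $7/2$ of Lu and Mei drops to $2$, and none of the four parameters admits a better dependence.
\end{abstract}

\section{Introduction}

This paper concerns the oracle complexity of the constrained minimax problem
\begin{equation}\label{prob}
\min_{c(x)\le0}\ \max_{d(x,y)\le0}\ \{F(x,y):=f(x,y)+p(x)-q(y)\},
\end{equation}
where $x\in\R^n$, $y\in\R^m$, and $c$ and $d$ have $\tilde n$ and $\tilde m$ components. Write $\X=\mathrm{dom}\,p$ and $\Y=\mathrm{dom}\,q$, and let $F_{\rm hi}$ and $F_{\rm low}$ be the supremum and infimum of $F$ on $\X\times\Y$. We work in the setting of Lu and Mei \cite{LM}, scaled so that only three parameters $\sigma,\delta_c,\delta_d\in(0,1]$ remain.

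\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item $p$ and $q$ are proper, closed and convex, and $\X$ and $\Y$ are compact with diameter at most $1$. Also $F_{\rm hi}-F_{\rm low}\le1$, and $F(\cdot,y)$ is $1$-Lipschitz on $\X$ for each $y\in\Y$.
\item On $\X\times\Y$, $f$ and $d$ are $1$-smooth, $\|\nabla d\|\le1$, $f$ is $\sigma$-strongly concave in $y$, and each $d_i$ is convex in $y$.
\item On $\X$, $c$ is $1$-smooth, $\|c\|\le1$ and $\|\nabla c\|\le1$. A point $x^0\in\X$ with $c(x^0)\le0$ is given.
\item At each $x\in\X$ with $\|[c(x)]_+\|\le\delta_c$, the tangent cone of $\X$ contains a unit vector $\bar v$ such that $\ip{\nabla c_i(x)}{\bar v}\le-\delta_c$ whenever $c_i(x)\ge-\delta_c$.
\item For each $x\in\X$ there is $\hat y_x\in\Y$ with $d_i(x,\hat y_x)\le-\delta_d$ for all $i$.
\end{enumerate}
\end{assumption}

Parts (iv) and (v) are the generalized Mangasarian--Fromovitz condition and the uniform Slater condition of \cite[Assumption 4]{LM}. The former has two constants there, and our $\delta_c$ stands for the smaller one. Problems of the form \eqref{prob} model adversarial attacks on resource allocation and network flows \cite{THZ}, where the attacker decides how much room is left to the defender. The margin $\delta_d$ measures that room.

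Lu and Mei found approximate KKT points of \eqref{prob} in $\cO(\varepsilon^{-4}\log\varepsilon^{-1})$ operations when $f$ is concave in $y$ \cite{LM0}, and in $\cO(\varepsilon^{-7/2}\log\varepsilon^{-1})$ operations when it is strongly concave \cite{LM}. For problems with coupled constraints only, Zhang, Zhang, Xu and Dai \cite{ALDER} recently removed the logarithms with a single-loop method. The reformulation of Hu et al.\ \cite{Hu} covers nonlinear coupled constraints but comes without such a bound.

Much more is known when $c$ and $d$ are absent. For an $L$-smooth objective with initial gap $\Delta$, the lower bound $\Omega(L\sqrt{L/\sigma}\,\Delta\varepsilon^{-2})$ holds for stationarity of the value function \cite{Li,ZhangS}; see \cite{Wu} for randomized algorithms. Zhang, Xu and So \cite{ZXS} showed that the same rate is tight for primal-dual stationarity among zero-respecting methods. Pan, Zheng and Li \cite{PZL} settled the merely concave case for all deterministic methods. These results do not involve $\delta_c$ or $\delta_d$, and we know of no lower bound for \eqref{prob} that does.

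The margins matter because they control the multipliers. By the estimates in \cite{LM}, the inner multiplier is at most of order $\ell=1/\delta_d$ and the outer one at most of order $L=1/(\delta_c\delta_d)$. Substituting $L$ formally into the unconstrained rate suggests a complexity of $L\sqrt{L/\sigma}\,\varepsilon^{-2}$. The product form of the blockwise bounds in \cite{OLR} suggests $L\sqrt{\ell/\sigma}\,\varepsilon^{-2}$. We show that the coefficient of $\varepsilon^{-2}$ is instead
\begin{equation}\label{C}
\C:=L+\ell\sqrt{L/\sigma}=\frac1{\delta_c\delta_d}+\frac1{\sqrt{\sigma\delta_c\delta_d^3}},
\end{equation}
provided that the data are well behaved slightly beyond $\X$, in the following sense.

\begin{assumption}\label{a2}
Assumption \ref{a1}(ii) holds with $\X$ replaced by $\X_1:=\{x:\dist(x,\X)\le1\}$.
\end{assumption}

Our contributions are the following.
\begin{itemize}
\item For $\sigma,\delta_c,\delta_d\le1/100$ and small $\varepsilon$, we prove that randomized algorithms with bounded queries need $\Omega(\C\varepsilon^{-2})$ queries in high dimension (Theorem \ref{lower}). The instances have $\tilde n=\tilde m=1$ and satisfy both assumptions. In particular, the bound holds for the class studied in \cite{LM}.
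\item Under both assumptions, we give a method that needs $\cO(\C\varepsilon^{-2})$ queries when $\varepsilon^2\le\delta_d$, for any number of constraints and with no logarithmic factor (Theorem \ref{upper}). For bounded $\tilde n$, its number of proximal evaluations is larger by at most a logarithmic factor.
\end{itemize}

Subsection \ref{notation} fixes the notation and the oracle model. Section \ref{sec:lower} presents the hard instances and the lower bound, and Section \ref{sec:upper} presents the method. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Notation and terminology}\label{notation}

Norms are Euclidean or induced, except for $\|\cdot\|_1$. We write $[v]_+$ for the positive part of $v$, $\Pi_S$ for the projection onto $S$, and $\B_r=\{v\ge0:\|v\|\le r\}$. The matrices $\nabla c$ and $\nabla d$ are transposed Jacobians, and a map is $L$-smooth if its derivative is $L$-Lipschitz. We set $\partial_xF=\nabla_xf+\partial p$ and $\partial_yF=\nabla_yf-\partial q$. Symbols introduced in Section \ref{sec:lower} and Section \ref{sec:upper} are local to that section and its proofs. The solution concept is that of \cite{LM0,LM}.

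\begin{defi}
A pair $(x,y)\in\X\times\Y$ is an $\varepsilon$-KKT point of \eqref{prob} if, for some $\mu\ge0$ and $\lambda\ge0$, each of the following is at most $\varepsilon$:
\begin{gather*}
\dist(0,\partial_xF(x,y)+\nabla c(x)\mu-\nabla_xd(x,y)\lambda),\qquad \dist(0,\partial_yF(x,y)-\nabla_yd(x,y)\lambda),\\
\|[c(x)]_+\|,\qquad|\ip\mu{c(x)}|,\qquad\|[d(x,y)]_+\|,\qquad|\ip\lambda{d(x,y)}|.
\end{gather*}
\end{defi}

A \emph{query} at $(x,y)$ returns the values and first derivatives of $f$, $c$ and $d$ there, wherever they are defined. An algorithm knows $p$, $q$, $x^0$, $\sigma$, $\delta_c$ and $\delta_d$. It chooses each query, and its output in $\X\times\Y$, as a measurable function of the earlier answers and a random seed.

\section{A lower complexity bound for nonconvex-strongly-concave constrained minimax optimization}\label{sec:lower}

In this section we build instances of \eqref{prob} that hide a long chain of coordinates in their two constraints. Let $T,N\ge1$ be integers, let $M\ge1$, and put $R=14\sqrt T$. A vector $z\in\R^{T(N+1)}$ consists of blocks $z_j=(z_{j,0},\dots,z_{j,N})$ for $1\le j\le T$. We write $a_j=z_{j,0}$, $b_j=z_{j,N}$ and $b_0=1$. Define $\chi\in\R^{N+1}$ by $\chi_0=\chi_N=1$ and $\chi_i=N^{-1/2}$ otherwise, and define $B$ by
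\[
(Bz)_{j,i}=N^{-1/2}\big(z_{j,i-1}/\chi_{i-1}-z_{j,i}/\chi_i\big),\qquad 1\le j\le T,\ 1\le i\le N.
\]
Fix two nondecreasing $C^\infty$ functions $\psi$ and $\phi$ as follows. The function $\psi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\phi$ is nonnegative, is constant on $(-\infty,-4]$ and on $[4,\infty)$, and satisfies $\phi'\ge1$ on $[-2,3]$. Let
\[
\Psi(b)=\int_{-\infty}^{b-1}\psi,\qquad \Delta_j(z)=a_j-2-\Psi(b_j),\qquad \Xi=\{\eta\in[0,1]^T:\|\eta\|\le M\},
\]
and let $G=G_1+G_2$, where
\[
G_1(z)=\sum_{j=1}^T\Big(\tfrac12[-a_j-1]_+^2-\psi(b_{j-1})\phi(a_j)\Big),\qquad
G_2(z)=-\max_{\eta\in\Xi}\Big\{\ip\eta{\Delta(z)}-\tfrac12\|\eta\|^2\Big\}.
\]
For $\iota\in[0,1]$, let $S_\iota$ be componentwise soft thresholding, $S_\iota(v)_i=\mathrm{sign}(v_i)[|v_i|-\iota]_+$. Put $\widehat G(z)=G(z)+50\|S_\iota(Bz)\|^2$. Lemma \ref{basic} below gives an absolute constant $L_0\ge1$ such that
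\begin{equation}\label{L0}
\widehat G\text{ is $L_0$-smooth},\qquad |\widehat G(z)|\le L_0R^2\ \text{ and }\ \|\nabla\widehat G(z)\|\le L_0R\ \text{ for }\|z\|\le R.
\end{equation}

Given $\sigma,\delta_c,\delta_d\le1/100$, write $\delta=\delta_c\delta_d$ and $Q=\sigma^{-1}\delta^{-3/2}$. For $\varepsilon\le2^{-22}/(L_0Q)$, set
\begin{equation}\label{par1}
\beta=2^{12}L_0\delta\varepsilon,\qquad T=\Big\lfloor\frac{\delta}{196\beta^2}\Big\rfloor,\qquad
N=\max\Big\{1,\Big\lfloor\frac1{320}\sqrt{\frac{\delta_c}{\sigma\delta_d}}\Big\rfloor\Big\},\qquad M=\frac N{\delta_c}.
\end{equation}
The variables are $x=(\bz,t)$ and $y=(\bw,s)$, both in $\R^D\times\R$. We take $x^0=(0,1/4)$ and let $p$ and $q$ be the indicator functions of
\[
\X=\{\|\bz\|\le\beta R\}\times[-2\delta_d,1/2],\qquad \Y=\{\|\bw\|\le1/4\}\times[-1/4,1/4].
\]
For $U\in\R^{D\times T(N+1)}$ and $V\in\R^{D\times TN}$ with orthonormal columns, write $z=U^T\bz/\beta$ and $w=V^T\bw$. The instance is
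\begin{equation}\label{inst}
\begin{gathered}
f(x,y)=\frac{t+s}2-\frac\sigma2\|y\|^2,\qquad c(x)=\frac{\beta^2}{L_0}\widehat G(z)-4\delta_ct,\\
d(x,y)=8\delta_ds-\frac t2+\frac1{16}\big(\|\bw\|^2-\|S_\iota(w+\beta Bz)\|^2\big).
\end{gathered}
\end{equation}

The scalars $s$ and $t$ force the two multipliers to be of order at least $1/\delta_d$ and $1/(\delta_c\delta_d)$. Maximization over $w$ then penalizes $Bz$, so that each block acts as one coordinate of a nonconvex chain but takes order $N$ queries to cross. The difficulty is that $y$ need only be $\varepsilon$-stationary. In the units of the chain, the tolerance for $w$ exceeds the tolerance for $z$ by a factor of order $1/\delta_c$, so $a_j$ may run ahead of $b_j$ by order $M$. The term $G_2$ keeps the gradient away from zero on this whole range. Its slopes are capped one by one, which preserves smoothness, and also in norm, which keeps $w$ inside its ball.

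The links $\psi(b_{j-1})\phi(a_j)$ follow Carmon et al.\ \cite{CDHS}, and the idea of inserting dual chains between them is from \cite{Li,ZhangS}. Alternating bilinear chains appear in \cite{OX}. They were used for primal-dual stationarity in \cite{PZL,ZXS}, with equal tolerances in the two variables, and \cite{PZL} also adds a correction term to each stage. The random rotation below follows \cite{WS,CDHS}.

The next theorem is our lower bound. It is proved in Subsection \ref{pf1}.

\begin{thm}[{\bf Lower bound}]\label{lower}
There is an absolute constant $\kappa_0>0$ with the following property. Let $\sigma,\delta_c,\delta_d\in(0,1/100]$, $0<\varepsilon\le\kappa_0\sigma(\delta_c\delta_d)^{3/2}$ and $\varrho\ge1$. Then there are $\iota$ and $D$ such that the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Every instance \eqref{inst} satisfies Assumptions \ref{a1} and \ref{a2}.
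\item Let $U$ and $V$ be independent and uniformly distributed. Any randomized algorithm that makes at most $\kappa_0\C\varepsilon^{-2}$ queries, all of norm at most $\varrho$, returns an $\varepsilon$-KKT point with probability at most $1/10$.
\item Any deterministic algorithm that makes at most $\kappa_0\C\varepsilon^{-2}$ queries, of any norm, fails for some $U$ and $V$.
\end{enumerate}
\end{thm}

\begin{rem}
The functions $f$, $p$ and $q$ do not depend on $U$ or $V$. Hence the bound holds even when proximal evaluations are free, and it also bounds the operation complexity of \cite{LM} from below when each gradient evaluation includes the function value. The constraint $c$ does not involve $y$, and yet its margin raises the cost of the strongly concave part by the factor $\delta_c^{-1/2}$.
\end{rem}

\section{A matching first-order method for nonconvex-strongly-concave constrained minimax optimization}\label{sec:upper}

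In this section we show that the lower bound is attained. For $\varepsilon\in(0,1)$, set
\begin{equation}\label{par2}
\begin{gathered}
\Lambda=\frac4{\delta_d},\qquad \ell=4\Lambda,\qquad\Gamma=\frac{20\ell}{\delta_c},\qquad\omega=\frac\ell{3\Gamma}=\frac{\delta_c}{60},\qquad
\theta=\min\Big\{\omega,\sqrt{\frac\sigma{6\Gamma}}\Big\},\\
\tau=\frac\theta\omega,\qquad\gamma=\frac{\tau\theta\varepsilon^2}{2048\ell},\qquad\beta_x=\frac\theta{8\ell},\qquad\beta_y=\frac\theta{(1+\theta)\sigma}.
\end{gathered}
\end{equation}
As in \cite{THZ,Hu}, the inner multiplier joins the minimizing block. We write $\xi=(x,\lambda)$ with $\lambda\in\R^{\tilde m}$ unconstrained, and use the safeguarded augmented Lagrangian
\[
h(\xi,y)=f(x,y)+\Lambda\min_{\nu\in\B_1}\Big\{\tfrac12\|\nu-\lambda\|^2-\ip\nu{d(x,y)}\Big\}.
\]
The minimizer is $\nu(\xi,y)=\Pi_{\B_1}(\lambda+d(x,y))$, and
\begin{equation}\label{gradh}
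\nabla_{(x,y)}h=\nabla f-\Lambda\nabla d\,\nu,\qquad\nabla_\lambda h=\Lambda(\lambda-\nu).
\end{equation}
For $x\in\X_1$ and $y\in\Y$, the map $\nu$ is $\sqrt2$-Lipschitz, so $\nabla d\,\nu$ and $\lambda-\nu$ are $(1+\sqrt2)$-Lipschitz. Hence $h$ is $\ell$-smooth there. It is also $\sigma$-strongly concave in $y$, being $f$ plus a minimum of concave functions.

The outer constraints are linearized under an exact penalty, as in \cite{CGT}. Their curvature $\Gamma$ forces short steps in $\xi$. The main device is to take the $y$-gradient at a point $u^{k+1}$ obtained by extending that step by the large factor $1/\theta$. The update of $y$ is an accelerated step based on estimate sequences \cite{Nes}, and extrapolation with factor at most one is standard in primal-dual methods \cite{CP}.

\begin{algorithm}[H]
\caption{A first-order method with long extrapolation for problem \eqref{prob}}\label{alg}
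\begin{algorithmic}[1]
\REQUIRE $\varepsilon\in(0,1)$, the parameters \eqref{par2}, $\xi^0=u^0=(x^0,0)$, and $y^0=v^0\in\Y$.
\FOR{$k=0,1,\dots$}
\STATE Set $w^k=(y^k+\tau v^k)/(1+\tau)$ and $a^k=(a^k_x,a^k_\lambda)=\nabla_\xi h(u^k,w^k)$.
\STATE Find $\mu^{k+1}\in\B_\Gamma$ such that
\[
x^{k+1}=\prox_{\beta_xp}\big(x^k-\beta_x(a_x^k+\nabla c(x^k)\mu^{k+1})\big),\qquad \hat c^{k+1}=c(x^k)+\nabla c(x^k)^T(x^{k+1}-x^k)
\]
satisfy
\begin{equation}\label{gap}
\Gamma\|[\hat c^{k+1}]_+\|-\ip{\mu^{k+1}}{\hat c^{k+1}}\le\gamma.
\end{equation}
\STATE Set $\xi^{k+1}=(x^{k+1},\lambda^k-\beta_xa^k_\lambda)$, $r^{k+1}=(\xi^{k+1}-\xi^k)/\theta$ and $u^{k+1}=\xi^{k+1}+r^{k+1}$.
\STATE Set $b^k=\nabla_yh(u^{k+1},w^k)$ and
\[
y^{k+1}=\prox_{q/(2\ell)}\Big(w^k+\frac{b^k}{2\ell}\Big),\qquad v^{k+1}=\prox_{\beta_yq}\Big(\frac{v^k+\theta w^k}{1+\theta}+\beta_yb^k\Big).
\]
\STATE Set $J_{k+1}=\|u^{k+1}-u^k\|^2+\|y^{k+1}-w^k\|^2$ and $\epsilon_{k+1}=\ell(3\sqrt{J_{k+1}}+10\|r^{k+1}\|)$.
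\STATE If $\epsilon_{k+1}\le\varepsilon$, return $(x^{k+1},y^{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The complexity of Algorithm \ref{alg} is given next and proved in Subsection \ref{pf2}.

\begin{thm}[{\bf Complexity of Algorithm \ref{alg}}]\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg} returns an $\varepsilon$-KKT point of \eqref{prob} within
\[
2+\frac{512\ell}\theta\Big(\frac7{\varepsilon^2}+2+\omega\ell\Big)=\cO\Big(\C\Big(\frac1{\varepsilon^2}+\frac{\delta_c}{\delta_d}\Big)\Big)
\]
iterations. Each iteration uses three queries, two proximal evaluations of $q$, and $\cO(\tilde n^2\log(2\tilde n/(\varepsilon\sigma\delta_c\delta_d)))$ proximal evaluations of $p$. The implied constants are absolute.
\end{thm}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item In the parameter range of Theorem \ref{lower}, the query complexity under Assumptions \ref{a1} and \ref{a2} is therefore $\Theta(\C\varepsilon^{-2})$, with or without randomization. If $\delta_c\le\sigma\delta_d$, this is $\Theta((\delta_c\delta_d)^{-1}\varepsilon^{-2})$ and does not depend on $\sigma$.
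\item Up to a constant, $\C$ is the geometric mean of $\Gamma$ and $\Gamma+\ell^2/\sigma$. Rates of this form were obtained by Kong and Monteiro \cite{KM} for problems without $c$ and $d$, assuming that the regularized inner maximization is solved exactly. Algorithm \ref{alg} needs no such oracle.
\item The proof uses the feasibility of $x^0$ only through $\Gamma\|[c(x^0)]_+\|\le\gamma$. Such a point is provided by \cite[Assumption 3]{LM}.
\item Assumption \ref{a2} is needed because $u^k$ may leave the domain. It is not among the hypotheses of \cite{LM}, although the subproblem solver there also evaluates gradients at points that need not lie in $\X\times\Y$. We do not know whether $\cO(\C\varepsilon^{-2})$ queries suffice without it.
\end{enumerate}
\end{rem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the main result in Section \ref{sec:lower}}\label{pf1}

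We begin with elementary properties of $B$ and $G$.

\begin{lemma}\label{basic}
We have $\|\chi\|^2\le3$, $\|B\|\le2$, and, for all $z$ and $\nu$,
\begin{equation}\label{Bfacts}
|z_{j,i}/\chi_i-b_j|\le N\|(Bz)_j\|,\qquad\ip\chi{(B^T\nu)_j}=0,\qquad\|\nu\|\le2N\|B^T\nu\|.
\end{equation}
The function $G$ depends only on the $a_j$ and $b_j$. All entries of $\nabla G_1$ are nonpositive, $\|\nabla G_2\|\le\sqrt2M$, and $\Delta_j\le a_j-b_j$. Moreover, \eqref{L0} holds for an absolute constant $L_0$.
\end{lemma}

\begin{proof}
Each row and column of $B$ has at most two nonzero entries, of size at most $1$. The first relation in \eqref{Bfacts} follows by telescoping and the Cauchy--Schwarz inequality, and the second holds because $B$ annihilates $\chi$ in each block. For the third, $\nu_{j,i}=\sqrt N\sum_{l<i}\chi_l(B^T\nu)_{j,l}$, so $\nu_{j,i}^2\le2N\|(B^T\nu)_j\|^2$.

Next, $0\le\Psi'\le1$ and $\Psi(b)\ge b-2$, which gives $\Delta_j\le a_j-b_j$. With $\eta=\Pi_\Xi(\Delta(z))$,
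\begin{equation}\label{gradG}
\begin{aligned}
\partial_{a_j}G_1&=-[-a_j-1]_+-\psi(b_{j-1})\phi'(a_j),&\qquad\partial_{a_j}G_2&=-\eta_j,\\
\partial_{b_j}G_1&=-\psi'(b_j)\phi(a_{j+1}),&\partial_{b_j}G_2&=\eta_j\Psi'(b_j),
\end{aligned}
\end{equation}
except that $\partial_{b_T}G_1=0$. This gives the signs and the bound on $\nabla G_2$. The map $z\mapsto\eta$ is $\sqrt2$-Lipschitz and $0\le\eta_j\le1$, so $\nabla G$ is Lipschitz with an absolute constant. So is the gradient $100B^TS_\iota(Bz)$ of the last term of $\widehat G$. Finally, $|\widehat G(0)|=\phi(0)$ and $\|\nabla\widehat G(0)\|=\phi'(0)$, and \eqref{L0} follows.
\end{proof}

The next lemma is the core of the argument. In it, $z'$ collects the coordinates outside the chain, $\zeta$ is the multiplier of the primal ball, and $e$ and $e'$ are the primal and dual residuals.

\begin{lemma}\label{core}
Let $\bar z=(z,z')$ satisfy $\|\bar z\|\le R$, and let $\zeta\ge0$, with $\zeta=0$ if $\|\bar z\|<R$. Let $K,\gamma\ge0$ and $e'\in\R^{TN}$ satisfy $\gamma\|e'\|^2\le R$. Put
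\[
\nu=KBz+\gamma(Bz-e'),\qquad e=(\nabla G(z)+B^T\nu,\,0)+\zeta\bar z,\qquad M'=\max\{M,\|e\|\}.
\]
Then $\|\nu\|\le50NM'$. If in addition $\|e\|\le1/4$, $N\|Bz\|\le M$ and $R\ge72M^2$, then $b_T\ge1$.
\end{lemma}

\begin{proof}
We first show that $\zeta R\le6M'$, for which we may assume $\|\bar z\|=R$. Let $\tilde z$ be obtained by soft thresholding each $z_{j,i}$ at level $4\chi_i$, and put $z^\circ=(\tilde z,z')$. Since $\|z-\tilde z\|\le4\sqrt{3T}\le R/2$, we have $\|z^\circ\|\ge R/2$. Also $\ip{\bar z}{z^\circ}\ge\|z^\circ\|^2$.

By \eqref{gradG}, $\ip{\nabla G_1(z)}{\tilde z}\ge0$, because $\phi'$ and $\psi'$ vanish outside $[-4,4]$ and the remaining term has the right sign. Each ratio $\tilde z_{j,i}/\chi_i$ is the same nondecreasing $1$-Lipschitz function of $z_{j,i}/\chi_i$. Thus $\ip{Bz}{B\tilde z}\ge\|B\tilde z\|^2$, and
\[
\ip\nu{B\tilde z}\ge\gamma\big(\|B\tilde z\|^2-\|e'\|\|B\tilde z\|\big)\ge-\gamma\|e'\|^2/4\ge-R/4.
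\]
Taking the inner product of $e$ with $z^\circ$ now gives $\zeta\|z^\circ\|^2\le(1+\sqrt2)M'\|z^\circ\|+R/4$. Hence $\zeta\|z^\circ\|\le3M'$ and $\zeta R\le6M'$.

It follows that $\bar e:=\nabla G_1(z)+B^T\nu$ has norm at most $9M'$. By \eqref{Bfacts}, $\ip\chi{\bar e_j}=\partial_{a_j}G_1+\partial_{b_j}G_1$, and both terms on the right are nonpositive. Therefore $\|\nabla G_1(z)\|\le\sqrt3\|\bar e\|\le16M'$. This gives $\|B^T\nu\|\le25M'$ and $\|\nu\|\le50NM'$.

Under the additional hypotheses, $M'=M$ and $\|[\Delta(z)]_+\|\le N\|Bz\|\le M$. So the norm constraint in $\Xi$ can be ignored, and $\eta_j=\min\{[\Delta_j]_+,1\}$. Suppose that $b_T<1$, and let $j$ be the first index with $b_j<1$. Then $\psi(b_{j-1})=1$ and $\Psi(b_j)=\Psi'(b_j)=0$, so
\[
\partial_{a_j}G+\partial_{b_j}G\le-[-a_j-1]_+-\phi'(a_j)-\min\{[a_j-2]_+,1\}\le-1.
\]
The three terms cover the cases $a_j\le-2$, $-2\le a_j\le3$ and $a_j\ge3$. By \eqref{Bfacts}, $\ip\chi{z_j}\le3(1+M)\le6M$. Thus $\ip\chi{e_j}\le-1+36M^2/R\le-1/2$, which contradicts $\|\chi\|\|e\|\le\sqrt3/4$.
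\end{proof}

From now on the parameters are those of \eqref{par1}. They satisfy $\beta Q\le2^{-10}\delta$, $\sqrt\delta/2\le\beta R\le\sqrt\delta$ and $N^2\le1/(\sigma\delta_d)$. Consequently
\begin{equation}\label{sizes}
R\ge\frac{2^9}{\sigma\delta^2}\ge72M^2,\qquad N\max\{M,1/\delta_d\}\le Q,\qquad2\varepsilon\le\min\{\delta,\sigma/10\}.
\end{equation}
We check that the instances belong to the class.

\begin{lemma}\label{member}
For all $\iota\in[0,1]$, $U$ and $V$, the instance \eqref{inst} satisfies Assumptions \ref{a1} and \ref{a2}. Moreover, $|c(x)+4\delta_ct|\le\delta$ on $\X$.
\end{lemma}

\begin{proof}
Since $\beta R\le1/100$, part (i) of Assumption \ref{a1} and the conditions on $f$ are immediate. By \eqref{L0}, $c$ is $1$-smooth, and on $\X$ we have $|c+4\delta_ct|\le\delta$ and $\|\nabla_\bz c\|\le\sqrt\delta$. This gives (iii). For (iv), if $t<1/2$, take the direction of increasing $t$. If $t=1/2$, then $c<-\delta_c$ and any unit tangent vector will do. For (v), take $\hat y_x=(0,-1/4)$, where $d\le-2\delta_d-t/2\le-\delta_d$.

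The function $\frac12\|S_\iota(\cdot)\|^2$ is convex and $1$-smooth, and the linear map $(\bz,\bw)\mapsto w+\beta Bz$ has norm at most $\sqrt5$. So $d$ is convex in $y$ and $(6/8)$-smooth everywhere. On $\X_1\times\Y$ we have $\|w+\beta Bz\|\le2.27$, whence $\|\nabla_{(\bz,\bw)}d\|\le0.7$ and $\|\nabla d\|\le1$.
\end{proof}

The following lemma locates all approximate KKT points when $\iota=0$.

\begin{lemma}\label{kkt}
If $\iota=0$, then every $2\varepsilon$-KKT point of \eqref{inst} has $b_T\ge1$.
\end{lemma}

\begin{proof}
Let $\mu,\lambda\ge0$ be the multipliers, and put $\bw^\perp=\bw-Vw$. Then
\[
d=8\delta_ds-t/2+\|\bw^\perp\|^2/16-\beta\ip w{Bz}/8-\beta^2\|Bz\|^2/16.
\]
There are multipliers $\zeta_1,\zeta_2\ge0$ of the two balls, and normals $n_t,n_s$ to the two intervals, such that each of the following has norm at most $2\varepsilon$:
\begin{gather*}
e_\bz=\frac{\mu\beta}{L_0}U\big(\nabla G(z)+100B^TBz\big)+\frac\lambda8UB^T(w+\beta Bz)+\zeta_1\bz,\qquad e_t=\frac{1+\lambda}2-4\delta_c\mu+n_t,\\
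e_w=\frac{\lambda\beta}8Bz-(\sigma+\zeta_2)w,\qquad e_\perp=\Big(\sigma+\zeta_2+\frac\lambda8\Big)\bw^\perp,\qquad e_s=\frac12-\sigma s-8\delta_d\lambda-n_s.
\end{gather*}

\emph{Step 1: the outer multiplier.} From $c\le2\varepsilon\le\delta$ and Lemma \ref{member} we get $t\ge-\delta_d/2$, so $n_t\ge0$. The bound on $e_t$ gives $\mu\ge(1+\lambda)/(16\delta_c)\ge1$. Complementarity now yields $|c|\le\delta$, so $|t|\le\delta_d/2$ and $n_t=0$. Therefore
\begin{equation}\label{mu}
\frac{1+\lambda}{16\delta_c}\le\mu\le\frac{1+\lambda}{4\delta_c}.
\end{equation}

\emph{Step 2: a rough bound on $Bz$.} Put
\[
\vartheta=\frac{L_0\lambda}{8\mu},\qquad K=100+\vartheta,\qquad\gamma=\frac{\vartheta\lambda}{8(\sigma+\zeta_2)},\qquad e'=\frac{8e_w}{\lambda\beta},
\]
with $e'=0$ if $\lambda=0$. Then $\nu:=KBz+\vartheta w/\beta=KBz+\gamma(Bz-e')$. Express $\bz/\beta$ in an orthonormal basis that extends the columns of $U$. In this basis, $L_0e_\bz/(\mu\beta)$ is the vector $e$ of Lemma \ref{core}, with $\zeta=L_0\zeta_1/\mu$. By \eqref{par1} and \eqref{mu},
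\begin{equation}\label{res}
\|e\|\le\frac1{128\delta_d(1+\lambda)},\qquad\lambda\|e'\|\le\frac1{256L_0\delta},\qquad\gamma\|e'\|^2\le\frac1{\sigma\delta^2}\le\min\{R,Q^2\}.
\end{equation}
Lemma \ref{core} and \eqref{sizes} give $\|\nu\|\le50Q$. Since $K\ge100$ and $\sqrt\gamma\le(K+\gamma)/2$,
\begin{equation}\label{Bz}
\|Bz\|\le\frac{\|\nu\|+\gamma\|e'\|}{K+\gamma}\le Q.
\end{equation}

\emph{Step 3: the inner multiplier.} By \eqref{Bz}, $\beta\|Bz\|\le\delta_d$. So $d\le2\varepsilon$ implies
\[
8\delta_ds\le2\varepsilon+\delta_d/4+\delta_d/32+\delta_d^2/16<2\delta_d.
\]
Thus $s<1/4$ and $n_s\le0$, and the bound on $e_s$ gives $\lambda\ge1/(32\delta_d)\ge1$. It follows from \eqref{mu} and \eqref{res} that
\[
\vartheta\ge\delta_c/4,\qquad\|e\|\le1/4,\qquad\|e'\|\le1/(8\delta_c).
\]

\emph{Step 4: conclusion.} We have $w=(\beta/\vartheta)(\nu-100Bz)-\beta Bz$, so $\|w\|\le601\beta Q/\delta_c\le\delta_d$. Also $\|\bw^\perp\|\le2\varepsilon/\sigma\le1/10$. Hence $\|\bw\|<1/4$ and $\zeta_2=0$. Therefore $\gamma\ge\delta_c/(1024\sigma\delta_d)$, and $K+\gamma\ge100N^2$ by the choice of $N$. Now $M'=M$, so Lemma \ref{core} and the first inequality in \eqref{Bz} give
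\[
N\|Bz\|\le\frac{50N^2M}{100N^2}+\frac N{8\delta_c}\le M.
\]
The second part of Lemma \ref{core} yields $b_T\ge1$.
\end{proof}

Theorem \ref{lower} follows by combining Lemmas \ref{member} and \ref{kkt} with a rotation argument.

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Part (i) is Lemma \ref{member}. By \eqref{par1}, $TN\ge\kappa_0\C\varepsilon^{-2}$ for a small absolute constant $\kappa_0\le2^{-22}/L_0$. It thus suffices to consider algorithms that make $TN$ queries.

\emph{Choice of $\iota$.} Consider an $\varepsilon$-KKT point for any $\iota\in[0,1]$. Concavity of $F(x,\cdot)-\lambda d(x,\cdot)$, applied between $y$ and $\hat y_x$, gives $\delta_d\lambda\le1+2\varepsilon$. If $t=1/2$, then $c<-\delta_c$ and $\mu\le\varepsilon/\delta_c$. Otherwise stationarity in $t$ gives $4\delta_c\mu\le1+\lambda$. So the multipliers are bounded independently of $\iota$, $U$, $V$ and $D$.

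Since $\|S_\iota(v)-v\|\le\iota\sqrt{TN}$ for $v\in\R^{TN}$, the functions $c$ and $d$ and their gradients converge as $\iota\downarrow0$, uniformly on $\X\times\Y$ and in $U$, $V$, $D$. We can therefore fix $\iota>0$ such that every $\varepsilon$-KKT point is a $2\varepsilon$-KKT point for $\iota=0$. By Lemma \ref{kkt}, every such point has $b_T\ge1$.

\emph{The chain property.} Order the $P=T(2N+1)$ coordinates of $(z,w)$, and the corresponding columns of $U$ and $V$, as
\[
z_{1,0},\ w_{1,1},\ z_{1,1},\ \dots,\ w_{1,N},\ z_{1,N},\ z_{2,0},\ \dots,\ z_{T,N}.
\]
Let $I_k$ be the instance in which the columns after position $k$ are replaced by zero. Call $(x,y)$ \emph{$k$-blind} if each column after position $k$ has inner product at most $\beta\iota/4$ in absolute value with $\bz$ (for columns of $U$) or with $\bw$ (for columns of $V$). The coordinates after position $k$ then have size at most $\iota/4$.

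Near a $k$-blind point, $c$ and $d$ agree with those of $I_{k+2}$. Indeed, each summand of $G_1$, $\|S_\iota(Bz)\|^2$ and $\|S_\iota(w+\beta Bz)\|^2$ involves at most three consecutive positions. If one of them exceeds $k+2$, all of them exceed $k$, and the summand vanishes near the point in both instances. The function $G_2$ depends only on $[\Delta]_+$. This vector is the same in both instances, because $\Psi(b_j)=0$ for small $b_j$ and $\Delta_j<0$ for small $a_j$.

\emph{Part (ii).} Run the algorithm, but answer its $i$th query using $I_{2i}$. Regard the output as point number $TN+1$. The $i$th point depends only on the seed and the first $2(i-1)$ columns. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $D-P$. By Chebyshev's inequality and a union bound, the $i$th point is $2(i-1)$-blind for every $i$, except with probability at most
\[
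\frac{16P^2\varrho^2}{(D-P)\beta^2\iota^2}.
\]
This is at most $1/10$ for large $D$. Outside this event, all answers are correct for the true instance, so the two runs coincide. The output is then $2TN$-blind, and $b_T$ has position $P>2TN$. Hence $b_T\le1/4$, and the output is not an $\varepsilon$-KKT point.

\emph{Part (iii).} Let $D\ge2P$. After the $i$th query, choose columns $2i-1$ and $2i$ orthogonal to all queries so far, and answer using $I_{2i}$. At the end, choose the remaining columns orthogonal to all queries and to the output. The $i$th point is again $2(i-1)$-blind for every $i$, and the same conclusion follows.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:upper}}\label{pf2}

Throughout, Assumptions \ref{a1} and \ref{a2} hold, and a subscript $x$ denotes the $x$-component. We put
\[
H(\xi,y)=h(\xi,y)-q(y),\qquad P_k=\Gamma\|[c(x^k)]_+\|,\qquad g(\xi)=p(x)+\Gamma\|[c(x)]_+\|.
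\]
By \eqref{par2}, $\tau\le1$, $\Gamma\theta\le\ell/3$, $\gamma\le\theta/2048$ and $\Lambda+3\le\ell$. Steps 3 and 4 of Algorithm \ref{alg} give, for $k\ge1$,
\begin{equation}\label{sk}
s^k:=-a^{k-1}-8\ell r^k=\big(\pi^k+\nabla c(x^{k-1})\mu^k,\,0\big)\quad\text{for some }\pi^k\in\partial p(x^k).
\end{equation}
For $k=0$, set $x^{-1}=x^0$, $r^0=0$, $\mu^0=0$, $\hat c^0=c(x^0)$ and $s^0=(\pi^0,0)$, where $\pi^0\in\partial p(x^0)$ satisfies $\|\nabla_xf(x^0,y^0)+\pi^0\|\le1$. Such a $\pi^0$ exists. Indeed, by Assumption \ref{a1}(i), the convex function $p+\ip{\nabla_xf(x^0,y^0)}\cdot+\|\cdot-x^0\|$ has nonnegative directional derivatives at $x^0$, so it is minimized there.

The first lemma shows that $u^k_x\in\X_1$ and that the iterates stay nearly feasible.

\begin{lemma}\label{feas}
For all $k\ge0$, we have $\|r_x^k\|\le1$ and
\begin{equation}\label{Pk}
\max\{P_k,\ |\ip{\mu^k}{c(x^k)}|\}\le2\gamma+\ell\theta\|r^k_x\|^2/6\le\ell\theta.
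\end{equation}
\end{lemma}

\begin{proof}
The claim holds for $k=0$. Assume it for $k$, and drop the superscript $k+1$ from $r$, $\mu$, $\pi$ and $\hat c$. Since $u_x^k\in\X_1$, \eqref{gradh} gives
\begin{equation}\label{ax}
\|a_x^k-\nabla_xf(x,w^k)\|\le\Lambda+2\qquad\forall x\in\X.
\end{equation}
By \eqref{gap}, $\ip\mu{\hat c}\ge-\gamma$, and clearly $\ip\mu{c(x^k)}\le P_k$. Taking the inner product of \eqref{sk} with $x^{k+1}-x^k=\theta r_x$ yields
\[
8\ell\theta\|r_x\|^2\le p(x^k)-p(x^{k+1})-\theta\ip{a_x^k}{r_x}+\gamma+P_k.
\]
The Lipschitz continuity of $F(\cdot,w^k)$, the mean value theorem for $f(\cdot,w^k)$ and \eqref{ax} bound the right side by $\ell\theta\|r_x\|+2\ell\theta$. Hence $\|r_x\|\le1$.

It follows that $\|[c(x^{k+1})]_+\|\le P_k/\Gamma+\theta\le\delta_c$. Let $\bar v$ be given by Assumption \ref{a1}(iv) at $x^{k+1}$, and let $I=\{i:c_i(x^{k+1})\ge-\delta_c\}$. We have
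\begin{equation}\label{lin}
\|c(x^{k+1})-\hat c\|\le\theta^2\|r_x\|^2/2,
\end{equation}
so $\hat c_i\le-\delta_c/2$ for $i\notin I$. The left side of \eqref{gap} is at least $\ip\mu{[-\hat c]_+}$, and therefore $\sum_{i\notin I}\mu_i\le2\gamma/\delta_c\le1$.

Since $\bar v$ is a unit tangent vector and $F(\cdot,w^k)$ is $1$-Lipschitz, $\ip{\nabla_xf(x^{k+1},w^k)+\pi}{\bar v}\le1$. Taking the inner product of \eqref{sk} with $\bar v$ and using \eqref{ax}, we obtain
\[
\delta_c\sum_{i\in I}\mu_i-1\le-\ip{\nabla c(x^{k+1})\mu}{\bar v}\le(\Lambda+3)+8\ell+\Gamma\theta.
\]
Thus $\delta_c\|\mu\|_1\le10\ell$, so $\|\mu\|\le\Gamma/2$. Now \eqref{gap} gives $\Gamma\|[\hat c]_+\|\le2\gamma$ and $|\ip\mu{\hat c}|\le\gamma$. Together with \eqref{lin}, these prove \eqref{Pk} for $k+1$.
\end{proof}

The next lemma justifies the stopping test.

\begin{lemma}\label{cert}
Let $k\ge1$. If $\epsilon_k\le1$, then $h(\xi^k,y^k)\le f(x^k,y^k)+2$ and $P_k\le1$. If $\epsilon_k\le\varepsilon$, then $(x^k,y^k)$ is an $\varepsilon$-KKT point.
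\end{lemma}

\begin{proof}
Assume $\epsilon_k\le1$, and write $\nu=\nu(\xi^k,y^k)$ and $d=d(x^k,y^k)$. By \eqref{sk} and smoothness,
\[
\|\nabla_\xi h(\xi^k,y^k)+(\pi^k+\nabla c(x^k)\mu^k,0)\|\le\ell(\sqrt{J_k}+\|r^k\|)+8\ell\|r^k\|+\Gamma\theta\|r^k\|\le\epsilon_k.
\]
Similarly, $b^{k-1}-2\ell(y^k-w^{k-1})\in\partial q(y^k)$ gives
\[
\dist(\nabla_yh(\xi^k,y^k),\partial q(y^k))\le\ell\|r^k\|+3\ell\sqrt{J_k}\le\epsilon_k.
\]
By \eqref{gradh}, both stationarity residuals for the multipliers $(\mu^k,\Lambda\nu)$ are at most $\epsilon_k$. Moreover, $e:=\Lambda(\lambda^k-\nu)$ has norm at most $\epsilon_k$.

The vector $d+e/\Lambda$ is normal to $\B_1$ at $\nu$, so $\ip{\Lambda\nu}d\ge-\epsilon_k$. Hence $h-f=\|e\|^2/(2\Lambda)-\ip{\Lambda\nu}d\le2$ at $(\xi^k,y^k)$. Concavity of $F(x^k,\cdot)-\ip{\Lambda\nu}{d(x^k,\cdot)}$ between $y^k$ and $\hat y_{x^k}$ gives $\delta_d\Lambda\|\nu\|_1\le1+2\epsilon_k\le3$, so $\|\nu\|<1$. Therefore $d+e/\Lambda$ is nonpositive and orthogonal to $\nu$. This yields $\|[d]_+\|\le\epsilon_k$ and $|\ip{\Lambda\nu}d|\le\epsilon_k$. Finally, \eqref{Pk} bounds $P_k$ and $|\ip{\mu^k}{c(x^k)}|$ by $2\gamma+\epsilon_k^2/600$, and both claims follow.
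\end{proof}

As in the analysis of smoothed gradient descent-ascent \cite{ZhangJ}, our potential combines an upper and a lower estimate. Here their gap receives only the small weight $\omega$. Define $\rho^k=\nabla_\xi h(u^k,y^k)+s^k+8\ell r^k$ and
\begin{align*}
A_k&=\max_{y\in\Y}\Big\{H(\xi^k,y)+\frac\sigma2\|y-v^k\|^2\Big\},\qquad
D_k=H(u^k,y^k)+\ip{s^k}{r^k}+4\ell\|r^k\|^2-\frac{\|\rho^k\|^2}{8\ell},\\
E_k&=A_k-D_k,\qquad V_k=(1-\omega)(g(\xi^k)+A_k)+\omega E_k+\ell\theta\|r^k\|^2.
\end{align*}

\begin{lemma}\label{descent}
For all $k\ge0$, we have $D_k\le H(\xi^k,y^k)$, $E_k\ge0$, $V_k\ge(1-\omega)F_{\rm low}$, and
\begin{equation}\label{dec}
V_{k+1}\le V_k-\theta E_{k+1}-\frac\theta{512\ell}\big(2\epsilon_{k+1}^2-\varepsilon^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The left side of the following inequality is $7\ell$-strongly convex in $u\in\X_1\times\R^{\tilde m}$ and has gradient $\rho^k$ at $u^k$. Young's inequality therefore gives
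\begin{equation}\label{e0}
H(u,y^k)+\ip{s^k}{u-\xi^k}+4\ell\|u-\xi^k\|^2\ge D_k+\frac\ell2\|u-u^k\|^2.
\end{equation}
Taking $u=\xi^k$ shows that $D_k\le H(\xi^k,y^k)\le A_k$. Since $h\ge f$ wherever $d\le0$, we have $g(\xi^k)+A_k\ge F(x^k,\hat y_{x^k})\ge F_{\rm low}$. It remains to prove \eqref{dec}. Write $r=r^{k+1}$, $J=J_{k+1}$ and
\[
\bar H(y)=h(u^{k+1},w^k)+\ip{b^k}{y-w^k}-q(y).
\]

\emph{Step 1: the upper estimate.} Since $\xi^k=\xi^{k+1}-\theta r$ and $u^{k+1}=\xi^{k+1}+r$, smoothness and strong concavity give, for $y\in\Y$,
\begin{align*}
(1+\theta)H(\xi^{k+1},y)&\le H(\xi^k,y)+\theta H(u^{k+1},y)+\ell\theta\|r\|^2\\
&\le A_k+\Big[\theta\bar H(y)-\frac{\theta\sigma}2\|y-w^k\|^2-\frac\sigma2\|y-v^k\|^2\Big]+\ell\theta\|r\|^2.
\end{align*}
The bracket is $(1+\theta)\sigma$-strongly concave and is maximized at $v^{k+1}$. Hence
\begin{equation}\label{e1}
(1+\theta)A_{k+1}\le A_k+\theta\bar H(v^{k+1})-\frac\sigma2\|v^{k+1}-v^k\|^2+\ell\theta\|r\|^2.
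\end{equation}

\emph{Step 2: the ascent step.} The point $y^{k+1}$ maximizes $\bar H(y)-\ell\|y-w^k\|^2$. We compare it with $\tilde y=(y^k+\tau v^{k+1})/(1+\tau)$, for which $\tilde y-w^k=\tau(v^{k+1}-v^k)/(1+\tau)$. By smoothness,
\[
H(u^{k+1},y^{k+1})\ge\bar H(\tilde y)-\ell\|\tilde y-w^k\|^2+\frac\ell2\|y^{k+1}-w^k\|^2.
\]
By concavity, $(1+\tau)\bar H(\tilde y)\ge H(u^{k+1},y^k)+\tau\bar H(v^{k+1})$. Multiply the last display by $\omega(1+\tau)=\omega+\theta$ and subtract it from \eqref{e1}. Since $\omega\ell\tau^2=3\Gamma\theta^2\le\sigma/2$, we get
\begin{equation}\label{e2}
(1+\theta)A_{k+1}-(\omega+\theta)H(u^{k+1},y^{k+1})\le A_k-\omega H(u^{k+1},y^k)+\ell\theta\|r\|^2-\frac{\omega\ell}2\|y^{k+1}-w^k\|^2.
\end{equation}

\emph{Step 3: the lower estimate.} By \eqref{sk}, $\rho^{k+1}=\nabla_\xi h(u^{k+1},y^{k+1})-a^k$, so $\|\rho^{k+1}\|^2\le\ell^2J$. This and \eqref{e0} with $u=u^{k+1}=\xi^k+(1+\theta)r$ give
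\begin{align*}
H(u^{k+1},y^{k+1})&\le D_{k+1}-\ip{s^{k+1}}r-4\ell\|r\|^2+\ell J/8,\\
H(u^{k+1},y^k)&\ge D_k-(1+\theta)\ip{s^k}r-4\ell(1+3\theta)\|r\|^2+\frac\ell2\|u^{k+1}-u^k\|^2.
\end{align*}
Substitute these into \eqref{e2}. The coefficient of $\|r\|^2$ becomes $(12\omega-3)\ell\theta$. Using $\theta\le\omega\le1/60$, we obtain
\begin{equation}\label{e3}
(A_{k+1}-\omega D_{k+1})-(A_k-\omega D_k)\le-\theta E_{k+1}-\frac{\theta\ell}4J-\frac52\ell\theta\|r\|^2+W,
\end{equation}
where $W=\omega(1+\theta)\ip{s^k}r-(\omega+\theta)\ip{s^{k+1}}r$.

\emph{Step 4: the penalty.} For $j\ge0$ and $x\in\X$ we have $\Gamma\|[c(x)]_+\|\ge\ip{\mu^j}{c(x)}$. Linearizing $c$ at $x^{j-1}$ and using \eqref{gap}, \eqref{sk} and \eqref{lin}, we find that
\[
g(\xi)\ge g(\xi^j)+\ip{s^j}{\xi-\xi^j}-\gamma-\frac\Gamma2\big(\|x^j-x^{j-1}\|^2+\|x-x^{j-1}\|^2\big).
\]
Let $\Delta g=g(\xi^{k+1})-g(\xi^k)$. The choices $(j,\xi)=(k,\xi^{k+1})$ and $(j,\xi)=(k+1,\xi^k)$ give
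\[
\theta\ip{s^k}r\le\Delta g+\gamma+\Gamma\theta^2\big(\tfrac32\|r^k\|^2+\|r\|^2\big),\qquad
\theta\ip{s^{k+1}}r\ge\Delta g-\gamma-\tfrac12\Gamma\theta^2\|r\|^2.
\]
Both $\omega(1+\theta)$ and $\omega+\theta$ are at most $2\omega$, and $3\omega\Gamma=\ell$. Therefore
\[
W\le-(1-\omega)\Delta g+4\gamma/\tau+\ell\theta(\|r^k\|^2+\|r\|^2).
\]
Inserting this into \eqref{e3} yields
\[
V_{k+1}\le V_k-\theta\Big(E_{k+1}+\frac\ell4J+\frac\ell2\|r\|^2\Big)+\frac{4\gamma}\tau.
\]
By the Cauchy--Schwarz inequality, $\epsilon_{k+1}^2\le256\ell^2(J/4+\|r\|^2/2)$. Also $4\gamma/\tau=\theta\varepsilon^2/(512\ell)$. This proves \eqref{dec}.
\end{proof}

It remains to count iterations and proximal evaluations.

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
By Lemma \ref{cert}, the output is an $\varepsilon$-KKT point. Put $\underline V=(1-\omega)F_{\rm low}$. Since $\lambda^0=0$ and $\|[d]_+\|\le1$ on $\X\times\Y$, we have $f-\Lambda\le h(\xi^0,\cdot)\le f$ at $x^0$. Also $\|\rho^0\|\le\ell$. Hence $p(x^0)+A_0\le F_{\rm hi}+1/2$ and $E_0\le3/2+\Lambda+\ell/8\le\ell$, so that $V_0-\underline V\le2+\omega\ell$.

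By \eqref{dec}, each iteration that does not stop lowers the potential by at least $\theta E_{k+1}+\theta\epsilon_{k+1}^2/(512\ell)$. Within $1+512\ell(2+\omega\ell)/\theta$ iterations, the algorithm therefore either stops or reaches an index $k\ge1$ with $E_k\le1$ and $\epsilon_k\le1$. At such an index, Lemmas \ref{cert} and \ref{descent} give
\[
g(\xi^k)+A_k\le g(\xi^k)+H(\xi^k,y^k)+1\le F_{\rm hi}+4,
\]
so $V_k-\underline V\le7$. The algorithm then stops within $1+7\cdot512\ell/(\theta\varepsilon^2)$ further iterations. The stated bound follows, because $\ell/\theta=\max\{3\Gamma,\ell\sqrt{6\Gamma/\sigma}\}=\cO(\C)$ and $\omega\ell\le\delta_c/\delta_d$.

Each iteration queries at $(u_x^k,w^k)$, $(x^k,w^k)$ and $(u_x^{k+1},w^k)$. Step 3 needs no further query, and we solve it by a cutting-plane method in the multiplier, as in \cite{Xu}. The function
\[
\varphi(\mu)=\min_x\Big\{p(x)+\ip{a_x^k}x+\ip\mu{c(x^k)+\nabla c(x^k)^T(x-x^k)}+\frac{\|x-x^k\|^2}{2\beta_x}\Big\}
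\]
is concave and $1$-smooth. Its gradient is the vector $\hat c$ associated with $\mu$ in step 3, which has norm at most $2$ and costs one proximal evaluation of $p$. The left side of \eqref{gap} equals $\max_{\mu'\in\B_\Gamma}\ip{\nabla\varphi(\mu)}{\mu'-\mu}$. If this exceeds $\gamma$, then moving a fraction $\gamma/(2\Gamma^2)$ of the way to the maximizer increases $\varphi$ by more than $\gamma^2/(4\Gamma^2)$. So every $\gamma^2/(4\Gamma^2)$-maximizer of $\varphi$ on $\B_\Gamma$ satisfies \eqref{gap}.

Consider a convex function with oscillation $O$ on a convex body in $\R^{\tilde n}$ that contains a ball of radius $r_1$ and lies in a ball of radius $r_2$. The ellipsoid method, or bisection if $\tilde n=1$, visits an $\alpha$-minimizer within $\cO(\tilde n^2\log(2+Or_2/(\alpha r_1)))$ gradient evaluations \cite[Theorem 2.4]{Bub}. We apply this to $-\varphi$ with $O\le4\Gamma$, $r_1=\Gamma/(2\sqrt{\tilde n})$, $r_2=\Gamma$ and $\alpha=\gamma^2/(4\Gamma^2)$, testing \eqref{gap} at each visited point of $\B_\Gamma$. This gives the stated number of proximal evaluations of $p$.
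\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32(3):1759--1790, 2022.
\end{thebibliography}

\end{document}
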